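# Tight Concentration Inequality for the Summed Squared Errors of Many Sample Covariance Matrices, Uniformly over Directions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bong and Kuchibhotla used sub-Weibull concentration to bound the squared error of one covariance entry, summed over $m$ independent samples. We ask how large this error is in the least favorable coordinate system. For Gaussian samples with arbitrary covariance matrices and sample sizes, we determine all its moments up to absolute constants. The answer is the largest mean error in a fixed direction plus the error of the single worst sample. For sub-Gaussian samples we prove a stronger upper bound, which controls the deviation from the exact mean in all directions at once. The bounds do not involve the dimension and lose no logarithmic factor. They follow from a general inequality for sums of squares of independent processes, proved by chaining along a martingale.

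**Keywords:** concentration inequality; sub-Weibull random variables; sample covariance; effective rank; injective norm.

## 1 Introduction

Many statistical procedures pool covariance estimates from several populations, and their analysis requires a concentration inequality for the accumulated error. Suppose that population $l\in[m]$ has a $d\times d$ covariance matrix $\Sigma_l$, estimated by the sample covariance $\widehat\Sigma_l$, and put $M_l=\widehat\Sigma_l-\Sigma_l$. Bong and Kuchibhotla [3] applied their tight bounds for Generalized Bernstein-Orlicz (GBO) norms to this setting. For samples of size $n$ with sub-Gaussian coordinates, they showed that each fixed entry satisfies

$$
\sum_{l=1}^m (M_l)_{ij}^2\le C\Big(\frac{m+\sqrt{m\nu}+\nu}{n}+\frac{\nu^2}{n^2}\Big) \tag{1.1}
$$

with probability at least $1-e^{-\nu}$.

This bound suits graphical models, where the coordinates are given. When a shared structure is sought in unknown directions, as in multi-context principal component analysis [18], the coordinates are chosen from the data. We therefore ask: *how large is the error in (1.1) in the worst orthonormal basis?* With $B$ the Euclidean unit ball, define

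$$
Q(u)=\sum_{l=1}^m (u^\top M_lu)^2,\qquad H=\sup_{u\in B}\sqrt{Q(u)}=\sup_{|a|\le1}\Big\|\sum_{l=1}^m a_lM_l\Big\|_{\rm op}. \tag{1.2}
$$

Then $H^2$ is the supremum of $\max_{i,j}\sum_l(M_l)_{ij}^2$ over all orthonormal bases. Equivalently, $H$ is the injective norm of the $m\times d\times d$ tensor of errors.

For $m=1$, the size of $H$ was found by Koltchinskii and Lounici [7]; see also [10, 20]. Summing their bound over the populations multiplies $m$ by the effective rank, while a net argument brings in the dimension. Sharp injective norm bounds are known for independent entries: see Latała, van Handel and Youssef [9] for Gaussian matrices, and Boedihardjo [2] and Dai and Wang [5] for tensors. These do not cover (1.2). The entries of $M_l$ are dependent and non-Gaussian, and the $\Sigma_l$ need not commute. The bounds for correlated Gaussian tensors in [1] can lose powers of the dimension.

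In this paper we show that the two evident lower bounds on $H$ determine it. For Gaussian data and all $p\ge1$,

$$
\|H\|_p\asymp \sup_{u\in B}\sqrt{\mathbb EQ(u)}+\Big\|\max_l\|M_l\|_{\rm op}\Big\|_p . \tag{1.3}
$$

We also bound $\sup_u|Q(u)-\mathbb EQ(u)|$. This exposes the Gaussian regime $\sqrt{m\nu}/n$, which in (1.1) is absorbed by the other terms.

The main tool is an inequality for sums of squares of independent processes. The closest earlier results are the chaining bounds of Krahmer, Mendelson and Rauhut [8] and Dirksen [6]. They involve the $\gamma_2$ functional of a maximum of $m$ metrics, which can be too large by a logarithmic factor. We replace it by a Gaussian mean.

Our proof uses several known ideas. These are Talagrand's ellipsoid theorem [14], Euclidean norms that vary with the base point as in Rudelson [13] and van Handel [15], and the separate treatment of large coordinates as in Mendelson and Paouris [11]. Working with the law of the maximizer goes back to Fernique; see [16]. The additional step is to chain along conditional expectations of the maximizer, in a filtration that also records the large coordinates.

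## 2 Main Results

For $l\in[m]$, let $X_1^{(l)},\dots,X_{n_l}^{(l)}$ be i.i.d. mean zero vectors in $\mathbb R^d$ with covariance $\Sigma_l\ne0$. The $m$ samples are independent, and $\widehat\Sigma_l=n_l^{-1}\sum_iX_i^{(l)}X_i^{(l)\top}$. We assume that

$$
\|\langle X_1^{(l)},u\rangle\|_{\psi_2}\le\kappa\,(u^\top\Sigma_lu)^{1/2}\qquad\text{for all }u\in\mathbb R^d,\ l\in[m].
$$

Gaussian data satisfy this with an absolute $\kappa$. Let $r_l=\operatorname{tr}\Sigma_l/\|\Sigma_l\|_{\rm op}$ be the effective rank. Our bounds involve two quantities:

$$
\sigma^2=\sup_{u\in B}\sum_{l=1}^m\frac{(u^\top\Sigma_lu)^2}{n_l},\qquad
\Delta(\nu)=\max_l\|\Sigma_l\|_{\rm op}\Big(\sqrt{\frac{t_l}{n_l}}+\frac{t_l}{n_l}\Big),\quad t_l=r_l+\log l+\nu .
$$

The upper bounds hold for any labeling of the populations. For the lower bounds, rank the populations in decreasing order of $b_l=\|\Sigma_l\|_{\rm op}/\sqrt{n_l}$, and again in decreasing order of $b_l'=\|\Sigma_l\|_{\rm op}/n_l$. Then label them in increasing order of the smaller of their two ranks. Each label is thus at most twice either rank. For equal sample sizes, this just orders $\|\Sigma_l\|_{\rm op}$ decreasingly.

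**Notation.** We write $|\cdot|$ for the Euclidean norm or the cardinality of a set, and $\|\cdot\|_p$ for the $L^p$ norm. The Orlicz norm of $\psi_\alpha(x)=e^{x^\alpha}-1$ is $\|\cdot\|_{\psi_\alpha}$, and $g$ is a standard Gaussian vector. The positive constants $C,c$ may change between lines, and $C(\cdot)$ depends only on its arguments. The symbol $\asymp$ means equality up to absolute constant factors.

### 2.1 Uniform Bound for Sums of Squares

We begin with the general inequality. Each summand has its own metric. Its size at a point is measured by a separate sub-Weibull norm, which may be much smaller than the metric suggests.

**Theorem 2.1.** Let $\alpha>0$, and let $Z_1,\dots,Z_m$ be independent real processes on $B$ with continuous paths and $Z_l(0)=0$. Let $A_l$ be matrices with $d$ columns, and let $s=(s_1,\dots,s_m)$ consist of convex functions $s_l:B\to[0,\infty)$ with $s_l(0)=0$. Suppose that for all $u,v\in B$ and $l\in[m]$,

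$$
\|Z_l(u)-Z_l(v)\|_{\psi_2}\le|A_l(u-v)|,\qquad \|Z_l(u)\|_{\psi_\alpha}\le s_l(u),\qquad |s(u)-s(v)|\le\sigma_0|u-v|. \tag{2.1}
$$

For $\nu\ge1$, put $\rho=\mathbb E\max_l|A_lg|+\sqrt\nu\max_l\|A_l\|_{\rm op}$. Then, with probability at least $1-e^{-\nu}$,

$$
\sup_{u\in B}\Big|\sum_{l=1}^m\big(Z_l(u)^2-\mathbb EZ_l(u)^2\big)\Big|\le C(\alpha)(\sigma_0\rho+\rho^2).
$$

For linear Gaussian processes, [8] gives a bound of this form with $\gamma_2(B,\max_l|A_l\,\cdot\,|)$ in place of $\mathbb E\max_l|A_lg|$. When the $A_l$ are the coordinate functionals, these two quantities have orders $\log d$ and $\sqrt{\log d}$.

### 2.2 Deviation Bound

Next, we apply Theorem 2.1 to the covariance errors. Put $S=\sup_{u\in B}|Q(u)-\mathbb EQ(u)|$.

**Theorem 2.2.** For $\nu\ge1$, with probability at least $1-e^{-\nu}$,

$$
S\le C(\kappa)\big(\sigma\Delta(\nu)+\Delta(\nu)^2\big)\qquad\text{and}\qquad H\le C(\kappa)\big(\sigma+\Delta(\nu)\big). \tag{2.2}
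$$

For Gaussian data, on the same event,

$$
|H-\sqrt2\,\sigma|\le C\Delta(\nu). \tag{2.3}
$$

Since $\Delta(\nu)\asymp\Delta(0)+\sqrt\nu\max_lb_l+\nu\max_lb_l'$, the deviation in (2.3) has a GBO tail beyond the level $C\Delta(0)$. Its order is $\alpha=1$ and its parameter is $L=\max_lb_l'/\max_lb_l$.

### 2.3 Optimal Moment and Tail Probability Bounds

Last, the bound on $H$ is tight for every choice of covariance matrices and sample sizes.

**Theorem 2.3.** For $p\ge1$, we have $\|H\|_p\le C(\kappa)(\sigma+\Delta(p))$. For Gaussian data,

$$
\|H\|_p\asymp\sigma+\Delta(p),\qquad \Big\|\max_l\|M_l\|_{\rm op}\Big\|_p\asymp\Delta(p), \tag{2.4}
$$

so (1.3) holds. For Gaussian data and $\nu\ge1$, we also have

$$
\mathbb P\big[H\ge c(\sigma+\Delta(\nu))\big]\ge e^{-C\nu}. \tag{2.5}
$$

**Remark 2.4.** The analogue of (1.3) in a fixed basis is false. Index the coordinates by $x\in[m]^m$, and let coordinate $x$ of population $l$ equal $g_{x_l}$, where $g\sim N(0,I_m)$. One coordinate then collects the worst diagonal error of every population. For large $n$, its summed squared error has order $m\log m/n$. The largest mean and the largest single squared error have orders only $m/n$ and $\log m/n$.

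## 3 Application

We return to the sample complexity problem of [3]. Assume that $n_l=n$ and $\|\Sigma_l\|_{\rm op}=1$ for all $l$, and put

$$
r=\max_l\operatorname{tr}\Sigma_l,\qquad m_*=\sup_{u\in B}\sum_{l=1}^m(u^\top\Sigma_lu)^2\in[1,m].
$$

The number $m_*$ measures how many populations have substantial variance in a common direction.

**Theorem 3.1.**

(a) Let $\nu\ge1$ and $t=r+\log m+\nu$. With probability at least $1-e^{-\nu}$,

$$
H^2\le C(\kappa)\Big(\frac{m_*+t}{n}+\frac{t^2}{n^2}\Big),\qquad\text{and, if } t\le n,\qquad S\le C(\kappa)\frac{\sqrt{m_*t}+t}{n}.
$$

(b) Along any sequence of such Gaussian models, $H\to0$ in probability if and only if $m_*+r+\log m=o(n)$.

(c) For Gaussian data with $\Sigma_l=I_d$, $d\ge2$, $p\ge1$ and $\log m\le d+p\le n$,

$$
\|S\|_p\asymp\frac{\sqrt{m(d+p)}+d+p}{n}.
$$

By (1.2), part (b) is the exact condition under which all combinations $\sum_la_l\widehat\Sigma_l$ with $|a|\le1$ are simultaneously consistent in operator norm. The weights may therefore be chosen from the data. Applying [7] to each population would require $mr=o(n)$.

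After the mean is subtracted, many more populations are allowed. By (a), $S\to0$ in probability once $r+\log m=o(n)$ and $m_*(r+\log m)=o(n^2)$.

## 4 Discussion

We determined the summed squared covariance error in the worst direction. The two contributions, many small errors in one direction and one large error in its own direction, combine additively.

Two questions remain. First, our lower bound on $H$ holds for every Gaussian model, but we do not claim the same for the bound on $S$. Its tightness is proved here in the setting of Theorem 3.1(c), and a two-sided formula for arbitrary $\Sigma_l$ would be of interest. Second, Theorem 2.1 allows sub-Weibull bounds on the values but requires sub-Gaussian increments. Sharp bounds for heavy-tailed observations will need a further argument.

## 5 Proofs

### 5.1 Preliminary Lemmas

The first two lemmas are known.

**Lemma 5.1** (Ellipsoid theorem). Let $|\cdot|_*$ be a seminorm on $\mathbb R^d$. There are partitions $\mathcal P_k$ of $B$, for $k\in\{1,2,4,\dots\}$, with $|\mathcal P_k|\le e^k$ and

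$$
\sum_k k\,\operatorname{diam}_*(\mathcal P_k(u))^2\le C(\mathbb E|g|_*)^2\qquad\text{for all }u\in B.
$$

Here $\mathcal P_k(u)$ is the cell containing $u$.

This combines two results on the entropy numbers $e_i$ of $B$ for $|\cdot|_*$. Talagrand's bound for the unit ball of a 2-convex norm is $\gamma_{2,2}(B,|\cdot|_*)\le C\sup_i2^{i/2}e_i$ [14, Section 4.1]. The dual Sudakov inequality is $\sup_i2^{i/2}e_i\le C\,\mathbb E|g|_*$ [12]. A seminorm is handled by adding a small multiple of $|\cdot|$.

**Lemma 5.2.** Consider one population and omit the index $l$.

(a) ([10, Theorem 1.3]) The process $\xi(u)=|\widehat\Sigma^{1/2}u|-|\Sigma^{1/2}u|$ satisfies
$$\|\xi(u)-\xi(v)\|_{\psi_2}\le C(\kappa)\,n^{-1/2}|\Sigma^{1/2}(u-v)|.$$

(b) ([7]) For $t\ge1$, with probability at least $1-e^{-t}$,
$$\|M\|_{\rm op}\le C(\kappa)\|\Sigma\|_{\rm op}\Big(\sqrt{\frac{r+t}n}+\frac{r+t}n\Big).$$
For Gaussian data, $\mathbb E\|M\|_{\rm op}\asymp\|\Sigma\|_{\rm op}(\sqrt{r/n}+r/n)$.

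(c) ([19, Corollary 3]) For $x\ge0$, we have $\mathbb P[\chi_n^2-n\ge x]\ge c\exp(-C\min\{x,x^2/n\})$.

For the remaining lemmas and the proof of Theorem 2.1, we assume (2.1) and let $C$ depend on $\alpha$. Put

$$
|y|_*=\max_l|A_ly|,\qquad F_l(u)=Z_l(u)^2-\mathbb EZ_l(u)^2.
$$

For $x\in\mathbb R^m$, let $D(x)$ be the matrix obtained by stacking $x_1A_1,\dots,x_mA_m$. Since $\|A_l\|_{\rm HS}\le C\,\mathbb E|A_lg|$,

$$
|D(x)y|^2=\sum_lx_l^2|A_ly|^2\le|x|^2|y|_*^2,\qquad \|D(x)\|_{\rm HS}\le C\rho|x|. \tag{5.1}
$$

Let $\mu_k(x)$ be the average of the $k$ largest absolute coordinates of a vector $x$, padded with zeros. For a matrix $D$, let $\mu_k(D)$ be the average of its $k$ largest singular values, padded likewise. Both are norms. As $\mu_k$ is nonincreasing in $k$, Hardy's inequality gives

$$
\sum_{i\ge0}2^i\mu_{2^i}(x)^2\le8|x|^2,\qquad \sum_{i\ge0}2^i\mu_{2^i}(D)^2\le8\|D\|_{\rm HS}^2. \tag{5.2}
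$$

For an integer $k\ge1$, define a threshold and the random set of coordinates exceeding it:

$$
\tau_k(u)=\max_{i\ge0}2^{i/4}\mu_{2^ik}(s(u)),\qquad \Lambda_k(u)=\{l:|Z_l(u)|>\tau_k(u)\}.
$$

The next lemma says that this set can be described with $O(k)$ bits, whatever the value of $m$.

**Lemma 5.3.** For fixed $u\in B$ and $k\ge1$, we have $\mathbb E|\Lambda_k(u)|\le Ck$. There is a deterministic family $\mathcal L_k(u)$ of at most $e^{Ck}$ sets, each of size at most $Ck$, such that $\mathbb P[\Lambda_k(u)\notin\mathcal L_k(u)]\le e^{-6k}$.

**Lemma 5.4.** Fix $u,v\in B$, a set $I\subset[m]$, a vector $x$ supported on $I$, and $t\ge k\ge1$. With probability at least $1-e^{-t}$, both of the following hold. First,

$$
\Big|\sum_{l\in I}x_l(Z_l(v)-Z_l(u))\Big|\le C\sqrt{t+|I|}\;|D(x)(v-u)|. \tag{5.3}
$$

Second, if $\Lambda_k(u)\subset I$, then

$$
\Big|\sum_{l\notin I}(F_l(v)-F_l(u))\Big|\le C\sqrt t\,\big|D(s(u)+s(v))(v-u)\big|+Ct\,|v-u|_*\big(\tau_k(u)+|v-u|_*\big). \tag{5.4}
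$$

**Lemma 5.5.** Let $D$ be a matrix with $d$ columns, and let $k\ge1$, $j\ge0$ be integers. Let $E$ be the span of the $\min\{k,d\}$ leading right singular vectors of $D$. Put $\bar D=D/\mu_k(D)$, with $\bar D=0$ if $D=0$. There is a Borel map $y\mapsto\hat y$ from $E\cap2B$ to $E$, taking at most $(j+2)(32e)^k$ values, such that

$$
\max\{|y-\hat y|,\ |\bar D(y-\hat y)|\}\le\tfrac14(|y|+2^{-j}).
$$

Lemmas 5.3–5.5 are proved in Section 5.4.

### 5.2 Proofs for Main Results

**Proof of Theorem 2.1.** We may assume $\rho>0$. By continuity, it suffices to bound $S_T=\max_{u\in T}|\sum_lF_l(u)|$ for finite sets $T\subset B$, with constants independent of $T$. Let $U\in T$ be a measurable maximizer.

Let $\mathcal E$ be any event with $\mathbb P[\mathcal E]\ge e^{-\nu}$, and put $\mathbb Q=\mathbb P[\,\cdot\mid\mathcal E]$. We will show that, for a constant $C_0$ depending only on $\alpha$,

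$$
\mathbb Q\big[S_T\le C_0(\sigma_0\rho+\rho^2)\big]>0. \tag{5.5}
$$

It follows that the event $\{S_T>C_0(\sigma_0\rho+\rho^2)\}$ has probability less than $e^{-\nu}$, as required.

**Step 1: the filtration.** Let $k_0$ be the power of two with $\nu\le k_0<2\nu$, and put $k_j=\theta^jk_0$. Here $\theta\ge2$ is a power of two chosen at the end of this step. Let $\delta>0$ be a parameter chosen in Step 4. No constant will depend on $\delta$. Fix $N\ge2$ with $2^{N-1}\ge\log|T|$.

We construct finite $\sigma$-fields $\mathcal F_0\subset\dots\subset\mathcal F_N$, with $\mathcal F_0$ trivial, ignoring $\mathbb Q$-null atoms. Write

$$
U_0=0,\qquad U_j=\mathbb E_{\mathbb Q}[U\mid\mathcal F_j]\quad(j\ge1),\qquad V_j=U_{j+1}-U_j .
$$

Put $I_{-1}=\emptyset$. Given $\mathcal F_j$, we obtain $\mathcal F_{j+1}$ by revealing the following data in order.

1. *A cell.* Reveal $\mathcal P_{k_j}(U)$, from Lemma 5.1. If $j=N-1$, also reveal $U$, so that $U_N=U$.

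2. *The large coordinates.* Reveal the set $L_j$, defined as $\Lambda_{k_j}(U_j)$ if this belongs to $\mathcal L_{k_j}(U_j)$, and as $\emptyset$ otherwise. Put $I_j=I_{j-1}\cup L_j$ and $J_j=I_j\setminus I_{j-1}$. Then $|I_j|\le Ck_j$.

3. *Their remaining increments, approximately.* Let $Y^j=(Z_l(U)-Z_l(U_j))_{l\in J_j}$. If $|Y^j|<2^{-j}\delta$, put $w^j=0$. Otherwise put $w^j=\gamma z$, where $\gamma$ is the largest of $\delta,\delta/2,\dots,2^{-j}\delta$ not exceeding $|Y^j|$. The vector $z$ is chosen from a fixed $\frac12$-net of the unit sphere of $\mathbb R^{J_j}$, of size at most $5^{|J_j|}$, so that $\langle z,Y^j\rangle\ge|Y^j|/2$. Reveal $w^j$. By construction,
$$
|w^j|^2\le2\langle w^j,Y^j\rangle,\qquad\text{and}\qquad |Y^j|\le2|w^j|+2^{-j}\delta\ \text{ whenever }|w^j|<\delta. \tag{5.6}
$$
We regard $w^j$ and $Y^j$ as vectors in $\mathbb R^m$ supported on $J_j$.

4. *Two projections of the maximizer, approximately.* Put
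$$D_j=D(s(U_j)),\qquad D_j'=D(w^0+\dots+w^j).$$
For each of these matrices, apply Lemma 5.5 with $k=k_j$. Let $P$ be the orthogonal projection onto the corresponding space $E$, and reveal $\hat y$ for $y=P(U-U_j)$.

Since $k_j\ge2^j$, these data split each atom of $\mathcal F_j$ into at most $e^{C_1k_j}$ parts, where $C_1$ does not depend on $\theta$ or $\delta$. Choose $\theta\ge C_1+1$. By induction, $\mathcal F_j$ has at most $e^{k_j}$ atoms. From now on $\theta$ is absorbed into $C$.

Put $w=\sum_jw^j$ and $Y=\sum_jY^j$. In each sum, the summands have disjoint supports.

**Step 2: square-summable sequences.** The point $U_{j+1}$ lies in the convex hull of $\mathcal P_{k_j}(U)$, and $k_0|U|_*^2\le2\rho^2$. Hence Lemma 5.1 gives

$$
\sum_jk_j|U-U_j|_*^2\le C\rho^2,\qquad \sum_jk_j|V_j|_*^2\le C\rho^2. \tag{5.7}
$$

The $V_j$ are orthogonal in $L^2(\mathbb Q)$, so $\sum_j\mathbb E_{\mathbb Q}|V_j|^2=\mathbb E_{\mathbb Q}|U|^2\le1$.

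Put $\lambda_j=\mu_{k_j}(D_j)$ and $\lambda_j'=\mu_{k_j}(D_j')$. The seminorm $x\mapsto\mu_k(D(x))$ is nondecreasing in each $|x_l|$. Thus $\lambda_j'\le\mu_{k_j}(D(w))$, and (5.1) and (5.2) give

$$
\sum_jk_j\lambda_j'^2\le C\rho^2|w|^2. \tag{5.8}
$$

The functions $u\mapsto\mu_k(D(s(u)))$ and $u\mapsto\tau_k(u)$ are convex and nonnegative, and they vanish at $0$. Jensen's inequality, followed by (5.1) and (5.2), yields

$$
\mathbb E_{\mathbb Q}\sum_jk_j\lambda_j^2\le\mathbb E_{\mathbb Q}\sum_jk_j\,\mu_{k_j}(D(s(U)))^2\le C\sigma_0^2\rho^2,
$$

$$
\mathbb E_{\mathbb Q}\sum_jk_j\tau_{k_j}(U_j)^2\le\mathbb E_{\mathbb Q}\sum_{i\ge0}2^{-i/2}\sum_j2^ik_j\,\mu_{2^ik_j}(s(U))^2\le C\sigma_0^2.
$$

For $0\le j\le N-2$, define $\eta_j$ and $\eta_j'$ by

$$
|D_jV_{j+1}|=\lambda_j\eta_j,\qquad |D_j'V_{j+1}|=\lambda_j'\eta_j',
$$

with value zero when the matrix is zero. We claim that $\sum_j\mathbb E_{\mathbb Q}(\eta_j^2+\eta_j'^2)\le C$.

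Take either matrix, with $\bar D,P,y,\hat y$ as in item 4. The objects $\bar D$, $P$ and $\hat y$ are $\mathcal F_{j+1}$-measurable, and $\mathbb E_{\mathbb Q}[y\mid\mathcal F_{j+1}]=PV_j$. The conditional mean is the best predictor in $L^2$, so

$$
\mathbb E_{\mathbb Q}|y|^2\le\mathbb E_{\mathbb Q}|V_j|^2+\mathbb E_{\mathbb Q}|y-\hat y|^2\le\mathbb E_{\mathbb Q}|V_j|^2+\tfrac18\big(\mathbb E_{\mathbb Q}|y|^2+4^{-j}\big).
$$

Hence $\mathbb E_{\mathbb Q}|y|^2\le2\mathbb E_{\mathbb Q}|V_j|^2+4^{-j}$. Next,

$$
\bar DPV_{j+1}=\mathbb E_{\mathbb Q}[\bar D(y-\hat y)\mid\mathcal F_{j+2}]-\mathbb E_{\mathbb Q}[\bar D(y-\hat y)\mid\mathcal F_{j+1}].
$$

It follows that

$$
\mathbb E_{\mathbb Q}|\bar DPV_{j+1}|^2\le\mathbb E_{\mathbb Q}|\bar D(y-\hat y)|^2\le C\big(\mathbb E_{\mathbb Q}|V_j|^2+4^{-j}\big).
$$

On $E^\perp$ the matrix $\bar D$ has norm at most one, so $|\bar D(V_{j+1}-PV_{j+1})|\le|V_{j+1}|$. Summing over $j$ proves the claim.

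By Markov's inequality, with $\mathbb Q$-probability at least $1/2$,

$$
\sum_j\big(|V_j|^2+\eta_j^2+\eta_j'^2\big)\le C,\qquad \sum_jk_j\lambda_j^2\le C\sigma_0^2\rho^2,\qquad \sum_jk_j\tau_{k_j}(U_j)^2\le C\sigma_0^2. \tag{5.9}
$$

**Step 3: union bounds.** The possible values of $U_j$ form a deterministic list of length at most $e^{k_j}$. Apply Lemma 5.3, under $\mathbb P$, to each of them with $k=k_j$.

The possible values of $(U_j,U_{j+1},I_j,w^0+\dots+w^j)$ form a deterministic list of length at most $e^{k_{j+1}}$. Apply Lemma 5.4, under $\mathbb P$, to each of them with $k=k_j$ and $t=6k_{j+1}$.

The total failure probability under $\mathbb P$ is at most $2\sum_je^{-5k_j}$. Since $\mathbb Q\le e^\nu\mathbb P$, under $\mathbb Q$ it is at most $2\sum_je^{-4k_j}<1/4$.

For the rest of the proof we work on the event, of $\mathbb Q$-probability at least $1/4$, where (5.9) holds and no failure occurs. On this event $\Lambda_{k_j}(U_j)\subset I_j$ for every $j$. So both (5.3) and (5.4) hold at every step of the chain.

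**Step 4: the large coordinates.** By (5.6), telescoping and (5.3),

$$
|w|^2\le2\langle w,Y\rangle=2\sum_j\sum_{l\in I_j}w_l\big(Z_l(U_{j+1})-Z_l(U_j)\big)\le C\sum_j\sqrt{k_j}\,|D_j'V_j|.
$$

Here and below, quantities with index $-1$ are zero. Since $D_j'=D_{j-1}'+D(w^j)$, inequality (5.1) gives

$$
|D_j'V_j|\le\lambda_{j-1}'\eta_{j-1}'+|w^j|\,|V_j|_* .
$$

The Cauchy-Schwarz inequality and (5.7)–(5.9) now give $|w|^2\le C_2\rho|w|$, where $C_2$ does not depend on $\delta$. We take $\delta=2C_2\rho$. Then $|w^j|<\delta$ for every $j$, and (5.6) implies

$$
|Y|\le2|w|+2\delta\le C\rho. \tag{5.10}
$$

**Step 5: conclusion.** Follow each coordinate along the chain until it enters $I_j$. Since $F_l(0)=0$ and $U_N=U$,

$$
\sum_lF_l(U)=\underbrace{\sum_{j=0}^{N-1}\sum_{l\notin I_j}\big(F_l(U_{j+1})-F_l(U_j)\big)}_{R_1}+\underbrace{\sum_{j=0}^{N-1}\sum_{l\in J_j}\big(F_l(U)-F_l(U_j)\big)}_{R_2}.
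$$

By (2.1), we have $|s(U_j)+s(U_{j+1})-2s(U_{j-1})|\le2\sigma_0(|V_{j-1}|+|V_j|)$. Hence (5.4) and (5.1) give

$$
|R_1|\le C\sum_j\Big(\sqrt{k_j}\,\lambda_{j-1}\eta_{j-1}+\sigma_0\sqrt{k_j}\,|V_j|_*\big(|V_{j-1}|+|V_j|\big)+k_j|V_j|_*\tau_{k_j}(U_j)+k_j|V_j|_*^2\Big).
$$

By the Cauchy-Schwarz inequality, (5.7) and (5.9), this is at most $C(\sigma_0\rho+\rho^2)$.

For $R_2$, we treat the squares and their means separately. For $l\in J_j$,

$$
|Z_l(U)^2-Z_l(U_j)^2|\le2|Z_l(U)||Y_l|+Y_l^2 .
$$

Also $\sum_lZ_l(U)^2\le S_T+C\sigma_0^2$. By (5.10), the squares contribute at most $C\rho(\sqrt{S_T}+\sigma_0+\rho)$.

For deterministic $u,v\in B$, condition (2.1) gives

$$
|\mathbb EZ_l(u)^2-\mathbb EZ_l(v)^2|\le C|u-v|_*\big(s_l(u)+|u-v|_*\big).
$$

By (5.7), $\sum_j|J_j|\,|U-U_j|_*^2\le C\rho^2$. So the means contribute at most $C(\sigma_0\rho+\rho^2)$.

Altogether, $S_T\le C(\sigma_0\rho+\rho^2+\rho\sqrt{S_T})$. This implies (5.5). ∎

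**Proof of Theorem 2.2.** In this proof, constants may depend on $\kappa$. Put $K_l^2=C\|\Sigma_l\|_{\rm op}(1+t_l/n_l)$ and $\Omega_l=\{\|\widehat\Sigma_l\|_{\rm op}\le K_l^2\}$. For $C\ge1$ large enough, Lemma 5.2(b) gives $\mathbb P[\Omega_l^c]\le e^{-\nu-1}l^{-4}$. We check (2.1), with $\alpha=1$, for the independent processes

$$
Z_l(u)=u^\top M_lu\;\mathbf 1_{\Omega_l}.
$$

Let $h_l(u)=|\Sigma_l^{1/2}u|$, and let $\xi_l$ be as in Lemma 5.2(a). Then $u^\top M_lu=\xi_l(u)^2+2h_l(u)\xi_l(u)$, so

$$
u^\top M_lu-v^\top M_lv=\big(\xi_l(u)-\xi_l(v)\big)\big(\xi_l(u)+\xi_l(v)+2h_l(u)\big)+2\xi_l(v)\big(h_l(u)-h_l(v)\big).
$$

On $\Omega_l$, both $|\xi_l|$ and $h_l$ are at most $K_l$ on $B$. Moreover, $\|\xi_l(v)\|_{\psi_2}\le CK_l/\sqrt{n_l}$ and $|h_l(u)-h_l(v)|\le h_l(u-v)$. By Lemma 5.2(a), the first condition in (2.1) holds with

$$
A_l=CK_l\,n_l^{-1/2}\,\Sigma_l^{1/2}.
$$

Bernstein's inequality gives the second condition with the convex functions $s_l(u)=Ch_l(u)^2/\sqrt{n_l}$. The third holds with $\sigma_0=C\sigma$, because the Cauchy-Schwarz inequality gives

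$$
\sum_l\frac{(h_l(u)^2-h_l(v)^2)^2}{n_l}\le\sum_l\frac{h_l(u-v)^2h_l(u+v)^2}{n_l}\le\sigma^2|u-v|^2|u+v|^2 .
$$

Apply Theorem 2.1 with $\nu+1$ in place of $\nu$. Gaussian concentration and a union bound give

$$
\rho\le C\max_l\Big(\|A_l\|_{\rm HS}+\|A_l\|_{\rm op}\sqrt{\log l+\nu}\Big)\le C\max_lK_l\sqrt{\frac{\|\Sigma_l\|_{\rm op}\,t_l}{n_l}}\le C\Delta(\nu).
$$

All the events $\Omega_l$ hold with probability at least $1-e^{-\nu}/2$, and then $Q=\sum_lZ_l^2$. The truncation changes the mean by at most

$$
\sum_l\|u^\top M_lu\|_4^2\,\mathbb P[\Omega_l^c]^{1/2}\le C\max_lb_l^2\le C\Delta(\nu)^2 .
$$

This proves the bound on $S$. The bound on $H$ follows because $\mathbb EQ(u)\le C\sigma^2$.

For Gaussian data, $\sup_u\mathbb EQ(u)=2\sigma^2$, so $|H^2-2\sigma^2|\le S$. If $\Delta(\nu)\le\sigma$, dividing by $H+\sqrt2\sigma$ gives (2.3). Otherwise (2.3) follows from (2.2). ∎

**Proof of Theorem 2.3.** Put $G=\max_l\|M_l\|_{\rm op}$, so that $G\le H$. For $x\ge1$ we have $\Delta(xp)\le x\Delta(p)$. Integrating (2.2) therefore gives the upper bound on $\|H\|_p$. In the same way, Lemma 5.2(b) and a union bound give $\|G\|_p\le C(\kappa)\Delta(p)$.

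Now let the data be Gaussian. Let $b_{(i)}$ and $b'_{(i)}$ be the decreasing rearrangements of $(b_l)$ and $(b_l')$. By our labeling,

$$
\Delta(p)\le\max_l\big(b_l\sqrt{r_l}+b_l'r_l\big)+\max_l\big(b_l\sqrt p+b_l'p\big)+\max_ib_{(i)}\sqrt{\log2i}+\max_ib'_{(i)}\log2i .
$$

The first term is at most $C\,\mathbb EG$, by Lemma 5.2(b). For the others, evaluate $M_l$ at a leading eigenvector of $\Sigma_l$. Lemma 5.2(c) gives

$$
\mathbb P\big[\|M_l\|_{\rm op}\ge c(b_l\sqrt t+b_l't)\big]\ge ce^{-t},\qquad t\ge0 .
$$

Taking $t=p$ bounds the second term by $C\|G\|_p$.

For the third term, take $t=\log2i$ for each of the $i$ populations with the largest $b_l$. By independence, at least one of these $i$ events occurs with probability at least an absolute constant. Hence $b_{(i)}\sqrt{\log2i}\le C\,\mathbb EG$. The fourth term is treated identically. We conclude that $\|H\|_p\ge\|G\|_p\ge c\Delta(p)$.

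Integrating (2.3) gives $\sqrt2\sigma\le\mathbb EH+C\Delta(1)\le C\,\mathbb EH$, which completes (2.4).

Finally, (2.4) implies $\|H\|_{2\nu}\le C\|H\|_\nu$. As in [3], the Paley-Zygmund inequality then gives

$$
\mathbb P\big[H\ge\tfrac12\|H\|_\nu\big]\ge(1-2^{-\nu})^2\big(\|H\|_\nu/\|H\|_{2\nu}\big)^{2\nu}\ge e^{-C\nu}.
$$

This proves (2.5). ∎

### 5.3 Proof for Application

**Proof of Theorem 3.1.** Here $\sigma^2=m_*/n$ and $t/2\le\max_lt_l\le t$, so $\Delta(\nu)\asymp\sqrt{t/n}+t/n$. Part (a), and with it the sufficiency in (b), follows from Theorem 2.2. Necessity follows from (2.5) with $\nu=1$.

The upper bound in (c) follows by integrating (2.2). For the lower bound, fix a unit vector $v\perp e_1$ and put

$$
f(x)=(Q-\mathbb EQ)(e_1\cos x+v\sin x).
$$

This is a trigonometric polynomial of degree at most four, so Bernstein's derivative inequality gives $|f'(0)|\le4S$. Since $\mathbb EQ$ is constant on the sphere, $f'(0)=4\sum_l(M_l)_{11}\langle M_le_1,v\rangle$. Maximizing over $v$,

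$$
S\ge\Big|\sum_l(M_l)_{11}\big((M_l)_{i1}\big)_{i=2}^d\Big| .
$$

Given the first coordinates of all observations, the vector on the right has law $N(0,\Xi^2I_{d-1})$, where

$$
\Xi^2=\frac1n\sum_l(M_l)_{11}^2(\widehat\Sigma_l)_{11}\ge\frac1n\sum_l\big((M_l)_{11}\big)_+^2 .
$$

Jensen's inequality and Lemma 5.2(c) give $\mathbb E\,\Xi\ge c\sqrt m/n$. Hence $\|S\|_p\ge c\sqrt{m(d+p)}/n$.

By Theorem 2.3 we also have

$$
\|S\|_p\ge\|H\|_{2p}^2-\frac{2m}n\ge c_1\frac{d+p}n-\frac{2m}n
$$

for an absolute $c_1>0$. If $m\le c_1(d+p)/4$, this supplies the term $(d+p)/n$. Otherwise that term is at most $C\sqrt{m(d+p)}/n$. ∎

### 5.4 Proof of Lemmas

**Proof of Lemma 5.3.** Write $\Lambda=\Lambda_k(u)$, $\tau=\tau_k(u)$ and $q_l=\mathbb P[l\in\Lambda]$. Suppose that $s_l(u)$ has rank in $(2^ik,2^{i+1}k]$ in decreasing order. Then $s_l(u)\le\mu_{2^ik}(s(u))\le2^{-i/4}\tau$, so $q_l\le2\exp(-2^{i\alpha/4})$. Therefore

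$$
\mathbb E|\Lambda|\le\sum_l\sqrt{q_l}\le k+k\sum_{i\ge0}2^{i+1}\exp(-2^{i\alpha/4-1})\le Ck .
$$

By independence, for some $C_3=C_3(\alpha)$,

$$
\sum_{I\subset[m]}e^{|I|}\,\mathbb P[\Lambda=I]^{1/2}\le\prod_l(1+e\sqrt{q_l})\le e^{C_3k}. \tag{5.11}
$$

Put $t=(C_3+6)k$ and $\mathcal L_k(u)=\{I:\mathbb P[\Lambda=I]\ge e^{-2t}\}$. This family has at most $e^{2t}$ members. By (5.11), each member has size at most $t+C_3k$, and the other sets have total probability at most $e^{-t}e^{C_3k}=e^{-6k}$. ∎

**Proof of Lemma 5.4.** Put $\zeta_l=Z_l(v)-Z_l(u)$ and $\beta_l=|A_l(v-u)|$. The mean of $\sum_{l\in I}x_l\zeta_l$ has absolute value at most

$$
C\sum_{l\in I}|x_l|\beta_l\le C\sqrt{|I|}\,|D(x)(v-u)|.
$$

Hoeffding's inequality for sub-Gaussian sums [17, Section 2.6] then gives (5.3) with probability at least $1-e^{-t}/2$.

For (5.4), put

$$
W_l=\zeta_l\,(Z_l(u)+Z_l(v)),\qquad W_l'=W_l\mathbf 1\{l\notin\Lambda_k(u)\},\qquad \omega_l=\beta_l\,(s_l(u)+s_l(v)).
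$$

Then $F_l(v)-F_l(u)=W_l-\mathbb EW_l$ and $|\omega|=|D(s(u)+s(v))(v-u)|$. Hölder's inequality gives $\|W_l\|_4\le C\omega_l$.

We also have $|W_l'|\le2\tau_k(u)|\zeta_l|+\zeta_l^2$. So $\|W_l'\|_p\le Cp\,K$ for $p\ge1$, where $K=|v-u|_*(\tau_k(u)+|v-u|_*)$. For integers $p\ge2$, it follows that

$$
\mathbb E|W_l'|^p\le\|W_l'\|_4^2\,\big(\mathbb E|W_l'|^{2p-4}\big)^{1/2}\le C\,p!\,\omega_l^2(CK)^{p-2}.
$$

Bernstein's inequality [4, Theorem 2.10] gives, with probability at least $1-e^{-t}/2$,

$$
\Big|\sum_{l\notin I}(W_l'-\mathbb EW_l')\Big|\le C(\sqrt t\,|\omega|+tK).
$$

With $q_l=\mathbb P[l\in\Lambda_k(u)]$, Lemma 5.3 gives

$$
\sum_l|\mathbb EW_l-\mathbb EW_l'|\le\sum_l\|W_l\|_2\sqrt{q_l}\le C\sqrt k\,|\omega| .
$$

If $\Lambda_k(u)\subset I$, then $W_l=W_l'$ for all $l\notin I$, and (5.4) follows. ∎

**Proof of Lemma 5.5.** Equip $E$ with the norm $\|y\|_E=(|y|^2+|\bar Dy|^2)^{1/2}$. Take a maximal $\frac18$-separated subset of $E\cap B$ for this norm. The open balls of radius $\frac1{16}$ around its points are disjoint and lie in $E\cap2B$.

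Let $\gamma_i$ be the singular values of $\bar D$ on $E$, whose sum is at most $k$. Comparing volumes, the subset has at most

$$
32^k\prod_i(1+\gamma_i^2)^{1/2}\le32^k\exp\Big(\sum_i\gamma_i\Big)\le(32e)^k
$$

points. Given $y\in E\cap2B$, let $R$ be the smallest of $2,1,\frac12,\dots,2^{-j}$ with $R\ge|y|$. Let $\hat y$ be $R$ times the first point of the subset within distance $\frac18$ of $y/R$. Then

$$
\|y-\hat y\|_E\le\frac R8\le\frac14(|y|+2^{-j}).\qquad∎
$$
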